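# Online Semidefinite Programming Without Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online semidefinite covering, a growing positive semidefinite matrix must be covered by a non-negative combination of $n$ fixed positive semidefinite matrices, whose coefficients may only increase. Elad, Kale and Naor gave an $O(\log n)$-competitive primal-dual algorithm for this problem, with bounds on its dual violation and its number of iterations. We prove all of these guarantees for a simpler algorithm, under the assumptions their scheme also needs: positive costs, feasible programs and a nonzero first matrix. The algorithm starts from zero and repeats one explicit update. It has no phases, no estimate of the optimum and no continuous process. The proof consists of two short lemmas and weak duality, and it gives a smaller bound on the dual violation.

**Keywords and phrases** online algorithms, semidefinite programming, primal-dual, covering and packing

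## 1 Introduction

An online algorithm commits to its decisions before seeing the rest of the input, and is compared with the best solution in hindsight. Covering problems are a central example. Constraints arrive over time, and the algorithm meets them by raising variables that it can never lower. Following the work of Alon et al. [1] on set cover, Buchbinder and Naor [4] gave an $O(\log n)$-competitive primal-dual algorithm for covering linear programs with $n$ variables. It guesses the optimum, and restarts with a doubled guess whenever the current one proves too small.

Elad, Kale and Naor [5] extended this method to semidefinite programs, where one matrix inequality stands for infinitely many linear constraints. Their algorithm also runs in guess-and-double phases. Within a phase it finds a violated linear constraint and raises the variables continuously until that constraint holds with a factor of two to spare. This slack guarantees termination. The later learning-augmented algorithms of Grigorescu et al. [7] retain the phases, the continuous updates and the slack.

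For linear programs, phases are known to be avoidable. Gupta and Nagarajan [8] obtained a ratio logarithmic in the row sparsity by letting dual variables decrease, and Buchbinder et al. [3] simplified their algorithm and its proof. There are also arguments that bound the primal cost without a dual solution. These include the potential function of Anand et al. [2] for covering with predictions, and the non-constructive minimax argument of Kesselheim et al. [10] for fractional set cover. The theorem of [5] asks for more than a primal bound. It also requires a non-decreasing dual solution and a bound on the number of violated constraints that are processed.

### 1.1 Results

Let $OPT_t$ be the optimum at step $t$, and let $\alpha$ be the initial lower bound on it used in [5], where it is called $\alpha(1)$. Write $R_t=OPT_t/\alpha$. The main theorem of [5] (Theorem 1 there) provides an online algorithm with three guarantees:

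- a feasible, $O(\log n)$-competitive primal solution;
- an $O(\log n)$-competitive dual solution that violates each constraint by a factor of $O(\log\log n+\log R_t)$;
- termination within $O(n(\log\log n+\log R_t))$ iterations, each of which handles one violated linear constraint.

We prove all three, with explicit constants, and reduce the violation to $2+\log R_t/\log(8n)$. Like the scheme of [5], our algorithm needs positive costs, feasible programs and a nonzero first matrix. The simplification comes from changing the algorithm, so this is not a new analysis of the original scheme. We do not treat the separate results of [5] on box constraints and rounding.

**Techniques.** Our update is the discrete primal update of Gupta and Nagarajan [8], with one change. Its additive term is divided among all $n$ variables, including those absent from the violated constraint. As a result, the spending on each variable always lies between $D/n$ and $2D$, where $D$ is the dual value collected so far.

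This invariant does the work of both the phases and the slack. It shows that the most recent dual increments, those that account for the last half of $D$, form a dual solution that is feasible up to a factor of $O(\log n)$. It also shows that each iteration multiplies $D$ by at least $1+1/n$. This use of the invariant is our contribution.

The other ingredients are known. Witness matrices, the bound $\alpha$, and counting iterations through a lower bound on the variables come from [5]. Scaling a step by its bottleneck constraint is familiar from Garg and Könemann [6]. Discounting old dual variables is central to [8]. Giving every coordinate a small share, so that the analysis can begin at any time, is the idea behind the fixed-share algorithm of Herbster and Warmuth [9]. The proof below uses no result from these papers.

## 2 The Model and Definitions

Matrices are real, symmetric and of dimension $m$, and logarithms are to base 2. We write $A\bullet B=\operatorname{tr}(AB)$, and $A\succeq B$ when $A-B$ is positive semidefinite. Recall that $A\bullet B\ge0$ whenever $A,B\succeq0$.

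### 2.1 The Model

Matrices $A_1,\dots,A_n\succeq0$ and costs $c_1,\dots,c_n$ are known in advance. Matrices $0\preceq B_1\preceq B_2\preceq\cdots$ arrive one per step. With $\mathcal Ax=\sum_i x_iA_i$, the primal and dual programs at step $t$ are

$$
\begin{array}{ll}
\min & \sum_i c_ix_i\\
\text{s.t.} & \mathcal Ax\succeq B_t,\quad x\ge0
\end{array}
\qquad\qquad
\begin{array}{ll}
\max & B_t\bullet Y\\
\text{s.t.} & A_i\bullet Y\le c_i\ \ \forall i,\quad Y\succeq0 .
\end{array}
$$

The algorithm may only increase $x$ coordinatewise and $Y$ in the order $\succeq$. We denote the primal optimum by $OPT_t$, and set

$$\alpha=\frac{\operatorname{tr}B_1}{\max_i(\operatorname{tr}A_i/c_i)} .$$

We assume that every $c_i$ is positive, that every primal program is feasible, and that $B_1\neq0$. The scheme of [5] needs the same, since it divides by $c_i$, stops only at a feasible point, and doubles a guess that starts at $\alpha$. Any initial steps with $B_t=0$ can be answered by $x=0$, $Y=0$ and then ignored.

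**Normalization.** Replacing $A_i$ by $A_i/c_i$ and $x_i$ by $c_ix_i$ preserves both objective values, $\alpha$, and the factor by which each dual constraint is violated. We therefore take $c_i=1$ from now on.

**Weak duality.** If $W\succeq0$, then every $x^*$ that is feasible at step $t$ satisfies $B_t\bullet W\le\sum_i x_i^*\,(A_i\bullet W)$. Hence

$$B_t\bullet W\ \le\ OPT_t\cdot\max_i\,(A_i\bullet W).\tag{1}$$

In particular, the dual optimum is at most $OPT_t$. Taking $W=I$ gives $0<\alpha\le OPT_t$.

## 3 The Algorithm

### 3.1 Intuition

If $x$ is infeasible, then $v^T(\mathcal Ax-B_t)v<0$ for some vector $v$. So there is a *witness*, meaning a matrix $V\succeq0$ with $\mathcal Ax\bullet V<B_t\bullet V$, for example $V=vv^T$. We add a multiple of the witness to the dual solution and multiply each $x_i$ by $1+A_i\bullet V$. The load on the $i$-th dual constraint over any period is then controlled by the logarithm of the growth of $x_i$ in that period.

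A variable that starts a period very small could grow by a huge factor. To prevent this, each iteration also spreads its dual gain $B_t\bullet V$ evenly over the variables. Then, while the dual value doubles, no variable grows by more than a factor of $O(n)$.

### 3.2 Algorithm Description

Let $L=\log(8n)$.

> **Algorithm 1**
>
> Start with $x=0$ and $Y=0$. When $B_t$ arrives, repeat the following while $\mathcal Ax\not\succeq B_t$:
>
> 1. Choose a witness $V$, taking $V=I$ in the very first iteration of the run. Scale it so that $\max_i A_i\bullet V=1$.
> 2. Update
> $$x_i\leftarrow(1+A_i\bullet V)\,x_i+\frac{B_t\bullet V}{n}\quad\text{for all }i,\qquad\qquad Y\leftarrow Y+\frac VL .$$

The identity is a witness in the first iteration because $x=0$ and $\operatorname{tr}B_1>0$. The scaling is possible because a witness has $B_t\bullet V>0$, so by (1) some $A_i\bullet V$ is positive. Both $x$ and $Y$ are non-decreasing, and $Y\succeq0$.

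As in [5], we measure runtime by the number of iterations, that is, of witnesses chosen. Besides finding its witness, an iteration takes $O(nm^2)$ arithmetic operations.

▶ **Theorem 1.** *Suppose that the costs are positive, $B_1\ne0$, and every primal program is feasible. Let $L=\log(8n)$ and $R_t=OPT_t/\alpha$. For any choice of witnesses, Algorithm 1 completes every step $t$, and at the end of that step:*

- *The primal solution is feasible and costs at most $4L\cdot OPT_t$.*
- *The dual solution has value $B_t\bullet Y\ge OPT_t/(2L)$, and it violates each constraint by a factor of at most $2+(\log R_t)/L$.*
- *The total number of iterations so far is at most $1+n\log(2LR_t)$, which is $O(n(\log\log n+\log R_t))$.*

Number the iterations $1,2,\dots$ across all steps. Let $V_j$ be the scaled witness of iteration $j$, and let $x^{(j)}$ be the primal solution after it. If iteration $j$ takes place in step $\tau$, put

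$$a_{ij}=A_i\bullet V_j\in[0,1],\qquad b_j=B_\tau\bullet V_j>0,\qquad D_j=b_1+\dots+b_j .$$

Thus $D_0=0$ and $D_1=\alpha$. Since the matrices $B_t$ increase, $B_t\bullet V_j\ge b_j$ for all $t\ge\tau$. The witness condition reads

$$\sum_i a_{ij}\,x_i^{(j-1)}<b_j.\tag{2}$$

We will also use that $2^a\le1+a$ for $a\in[0,1]$, by convexity.

▶ **Lemma 2.** *After iteration $k$, we have $x_i^{(k)}\ge D_k/n$ for every $i$, and $\sum_i x_i^{(k)}\le2D_k$.*

**Proof.** Iteration $j$ adds at least $b_j/n$ to each variable. It adds $\sum_i a_{ij}x_i^{(j-1)}+b_j$ to their sum, which is less than $2b_j$ by (2). ◀

▶ **Lemma 3.** *For $1\le s\le k$ and every $i$, we have $A_i\bullet(V_s+\dots+V_k)\le\log(4nD_k/D_s)$.*

**Proof.** Iteration $j$ multiplies $x_i$ by at least $1+a_{ij}\ge2^{a_{ij}}$. By Lemma 2,

$$2^{\,a_{i,s+1}+\dots+a_{ik}}\ \le\ \frac{x_i^{(k)}}{x_i^{(s)}}\ \le\ \frac{2D_k}{D_s/n}.$$

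Take logarithms and add $a_{is}\le1$. ◀

**Proof of Theorem 1.** Consider any iteration $k$ that takes place in one of the steps $1,\dots,t$. Let $s$ be the first index with $D_s\ge D_k/2$, and let $W=V_s+\dots+V_k$. Then $B_t\bullet W\ge D_k-D_{s-1}>D_k/2$. By Lemma 3, $A_i\bullet W\le L$ for every $i$. So (1) gives

$$D_k\le 2L\cdot OPT_t.\tag{3}$$

- *Iterations.* In each iteration $j$ some $a_{ij}$ equals 1, so (2) and Lemma 2 give $b_j>D_{j-1}/n$. Hence $D_j\ge(1+1/n)D_{j-1}\ge2^{1/n}D_{j-1}$, and $D_k\ge2^{(k-1)/n}\alpha$. By (3), $k\le1+n\log(2LR_t)$. In particular, step $t$ ends. From now on, let $k$ be the last iteration performed by the end of step $t$.

- *Primal solution.* The loop has ended, so $x=x^{(k)}$ is feasible. Lemma 2 and (3) give
$$OPT_t\le\sum_i x_i\le2D_k\le4L\cdot OPT_t .$$

- *Dual solution.* We have $Y=(V_1+\dots+V_k)/L$, so the previous display gives $B_t\bullet Y\ge D_k/L\ge OPT_t/(2L)$. Finally, Lemma 3 with $s=1$, together with (3) and $\log L\le L$, gives
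$$A_i\bullet Y\ \le\ \frac{\log(4nD_k/\alpha)}{L}\ \le\ \frac{\log(8nLR_t)}{L}\ \le\ 2+\frac{\log R_t}{L}.$$

◀

## References

1. Noga Alon, Baruch Awerbuch, Yossi Azar, Niv Buchbinder, and Joseph Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.
2. Keerti Anand, Rong Ge, Amit Kumar, and Debmalya Panigrahi. Online algorithms with multiple predictions. arXiv:2205.03921, 2022.
3. Niv Buchbinder, Shahar Chen, Anupam Gupta, Viswanath Nagarajan, and Joseph Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347, 2014.
4. Niv Buchbinder and Joseph Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.
5. Noa Elad, Satyen Kale, and Joseph Naor. Online semidefinite programming. In *ICALP 2016*, LIPIcs, article 40, 2016.
6. Naveen Garg and Jochen Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37(2):630–652, 2007.
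7. Elena Grigorescu, Young-San Lin, Sandeep Silwal, Maoyuan Song, and Samson Zhou. Learning-augmented algorithms for online linear and semidefinite programming. In *NeurIPS 2022*. arXiv:2209.10614.
8. Anupam Gupta and Viswanath Nagarajan. Approximating sparse covering integer programs online. In *ICALP 2012*, pages 436–448. arXiv:1205.0175.
9. Mark Herbster and Manfred K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.
10. Thomas Kesselheim, Marco Molinaro, Kalen Patton, and Sahil Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
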